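\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{CLTs and asymptotic variance of time-sampled Markov chains without reversibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P$ be an irreducible aperiodic transition kernel with invariant probability $\pi$, and let $P_\mu=\sum_k\mu(k)P^k$. We give a spectral formula for the asymptotic variance of $f$ under $P_\mu$. It is valid for every such $P$, every $f\in L^1(\pi)$ and every sampling distribution $\mu\neq\delta_0$, and the CLT holds if and only if the formula is finite. This removes reversibility, square integrability, the Kipnis--Varadhan condition and the restrictions on $\mu$ from a theorem of {\L}atuszy\'nski and Roberts. We then determine exactly which sampling distributions always preserve the CLT, and which always yield a CLT under the Kipnis--Varadhan condition.
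\end{abstract}

\section{Introduction}\label{sec:intro}

Consider a Markov chain $(X_n)_{n\ge0}$ on a Polish space $\X$, with transition kernel $P$ and invariant probability $\pi$. Throughout, \emph{ergodic} means $\phi$-irreducible and aperiodic, and $X_0\sim\pi$ unless a subscript $x$ indicates a starting point. For $f\in L^1(\pi)$ put $S_n=\sum_{i=0}^{n-1}(f(X_i)-\pi f)$. We say that the CLT holds for $f$ and $P$ if
\begin{equation}\label{eq:CLT}
S_n/\sqrt n\;\Rightarrow\;\mathcal N(0,\sigma^2_{f,P})
\end{equation}
for some $\sigma^2_{f,P}\in[0,\infty)$. If it does not hold, we set $\sigma^2_{f,P}=\infty$. For reversible chains a sufficient condition is the Kipnis--Varadhan condition \cite{KV},
\begin{equation}\label{eq:KV}
\lim_{n\to\infty}n^{-1}\Var(S_n)\quad\text{exists and is finite.}
\end{equation}

A distribution $\mu$ on $\{0,1,2,\dots\}$, with generating function $G_\mu$, defines the time-sampled kernel
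\[
P_\mu=\sum_{k\ge0}\mu(k)P^k .
\]
Lazy chains and randomly thinned chains are the standard examples. Our starting point is the following result of {\L}atuszy\'nski and Roberts.

\begin{theorem}[\cite{LR}]\label{thm:LR}
Suppose that $P$ is ergodic and reversible, that $f\in L^2(\pi)$, and that \eqref{eq:KV} holds. Suppose also that either $\mu$ charges an odd integer, or $\mu(0)<1$ and $P$ is geometrically ergodic. Then
\begin{equation}\label{eq:LR}
\sigma^2_{f,P_\mu}=\int_{[-1,1]}\frac{1+G_\mu(x)}{1-G_\mu(x)}\,E_{f,P}(dx)<\infty,
\end{equation}
where $E_{f,P}$ is the spectral measure of $f-\pi f$ for the self-adjoint operator $P$.
\end{theorem}

Brown, Rosenthal and Zhou \cite{BRZ} recently proved that \eqref{eq:KV} is also necessary for the CLT when $P$ is reversible and $f\in L^2(\pi)$. Applied to $P_\mu$, this settles the reversible, square integrable case. Extending a dichotomy of Chen \cite{Chen}, they also characterized the CLT for any ergodic kernel through its Poisson equation. That criterion applies to $P_\mu$, but it does not say how the answer depends on $P$ and $\mu$. For normal transition operators, the growth of $\Var(S_n)$ is described in \cite{DPU}. For stationary sequences sampled along a transient random walk, CLTs valid for almost every path of the walk are known for martingale differences \cite{GS} and under a rate of weak dependence \cite{GP}.

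In Section~\ref{sec:ts} we compute $\sigma^2_{f,P_\mu}\in[0,\infty]$ for every ergodic $P$, every $f\in L^1(\pi)$ and every $\mu$ with $\mu(0)<1$. The result is the integral of a function that depends only on $f$ and $P$ against a measure that depends only on $\mu$. It gives a necessary and sufficient condition for the CLT, and it reduces to \eqref{eq:LR} in the setting of Theorem~\ref{thm:LR}.

In Section~\ref{sec:adm} we classify sampling distributions. Those which preserve the CLT for all $P$ and all $f\in L^2(\pi)$ are exactly the aperiodic ones with a finite second moment. Under \eqref{eq:KV}, a finite mean is enough for aperiodic $\mu$, and we find the exact condition. Section~\ref{sec:ex} gives two examples. One of them shows that Theorem~\ref{thm:LR} has no direct nonreversible analogue: the CLT can fail for $P_\mu$ although \eqref{eq:KV} holds and $\mu(1)>0$.

\section{Time-sampled Markov chains}\label{sec:ts}

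From now on $\pi f=0$ and $\mu(0)<1$. Let $K\sim\mu$ be independent of the chain, and let $T_j$ be the sum of $j$ independent copies of $K$. Write
\[
m=\E K\in(0,\infty],\qquad d=\gcd\{k\ge1:\mu(k)>0\},\qquad u(y)=\sum_{j\ge0}\Prob(T_j=y).
\]
Note that $u(y)\le u(0)=1/(1-\mu(0))$. We call $\mu$ aperiodic if $d=1$. Angles are taken modulo $2\pi$, and integrals in $\theta$ are over $(-\pi,\pi]$ unless limits are shown. Let $\varphi(\theta)=G_\mu(e^{i\theta})$, which equals $1$ exactly at the multiples of $2\pi/d$. Away from these points define $h_\mu$, and then the measure $\nu_\mu$, by
\begin{equation}\label{eq:nu}
h_\mu(\theta)=\frac{1-|\varphi(\theta)|^2}{|1-\varphi(\theta)|^2},\qquad
\nu_\mu(d\theta)=h_\mu(\theta)\frac{d\theta}{2\pi}+\frac1m\sum_{j=0}^{d-1}\delta_{2\pi j/d}(d\theta).
\end{equation}
On the side of the chain, define
\begin{equation}\label{eq:s}
\zeta_k(f)=P^kf(X_1)-P^{k+1}f(X_0),\qquad
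s_f(\theta)=\E\Big|\sum_{k\ge0}\zeta_k(f)e^{ik\theta}\Big|^2\in[0,\infty].
\end{equation}
The series converges absolutely almost surely, by \eqref{eq:sum2} below. Thus $s_f$ is defined at every $\theta$. We use the convention $0\cdot\infty=0$.

\begin{theorem}\label{thm:main}
Let $P$ be ergodic, let $f\in L^1(\pi)$ with $\pi f=0$, and let $\mu(0)<1$. Then, in $[0,\infty]$,
\begin{equation}\label{eq:main}
\sigma^2_{f,P_\mu}\;=\;\int s_f\,d\nu_\mu\;=\;\frac dm\,\sigma^2_{f,P^d}+\frac1{2\pi}\int h_\mu(\theta)s_f(\theta)\,d\theta .
\end{equation}
In particular, the CLT holds for $f$ and $P_\mu$ if and only if both of the following conditions hold:
\begin{itemize}
\item[(i)] $\int h_\mu s_f\,d\theta<\infty$;
\item[(ii)] $m=\infty$, or the CLT holds for $f$ and $P^d$.
\end{itemize}
Otherwise the normalized sums of the time-sampled chain are not tight. Moreover, $\frac1{2\pi}\int s_f\,d\theta=\pi(f^2)$. If $f\in L^2(\pi)$, then $s_f$ is a version of the spectral density:
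\begin{equation}\label{eq:dens}
\frac1{2\pi}\int e^{ik\theta}s_f(\theta)\,d\theta=\operatorname{Cov}(f(X_0),f(X_k)),\qquad k\ge0 .
\end{equation}
\end{theorem}

\begin{remark}
For $f\in L^2(\pi)$, condition (i) depends on the chain only through its autocovariances. Nevertheless, \eqref{eq:main} cannot be obtained as a limit of variances, since a nonreversible chain may satisfy the CLT while $\Var(S_n)/n$ is unbounded. The proof instead applies a renewal identity to each realization of $(\zeta_k(f))_{k\ge0}$ and takes expectations last, when all terms are nonnegative.

The two factors in \eqref{eq:main} are familiar separately. Martingale projections as in \eqref{eq:s} represent the spectral density at almost every frequency in \cite{PW}. The measure $\nu_\mu$ is the classical spectral measure of the Green function of a transient random walk; see \cite{Spitzer,Conze}.
\end{remark}

We need one standard fact about ergodic kernels. Put $F=1+|f|$ and $\|\eta\|_F=\int F\,d|\eta|$. By Theorems 14.0.1, 14.2.3 and 14.3.4 of \cite{MT}, applied on a full absorbing Harris set, there are a function $V\ge F$ and a constant $b$ with the following properties. The set $\X_0=\{V<\infty\}$ is absorbing, $\pi(\X_0)=1$, and for $x,x'\in\X_0$ we have $PV(x)\le V(x)+b$ and
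\begin{equation}\label{eq:sum}
\|P^k(x,\cdot)-\pi\|_F\to0,\qquad \sum_{k\ge0}\|P^k(x,\cdot)-P^k(x',\cdot)\|_F\le V(x)+V(x').
\end{equation}
Integrating one of the two points against $P(x,\cdot)$ gives
\begin{equation}\label{eq:sum2}
\sum_{k\ge0}\|P^k(x',\cdot)-P^{k+1}(x,\cdot)\|_F\le V(x')+PV(x)<\infty .
\end{equation}
The function $V$ need not be $\pi$-integrable. However, $P^kV\le V+kb$, so $\zeta_k(\phi)$ is well defined whenever $|\phi|\le CV$ on $\X_0$.

The first lemma is the criterion of \cite[Theorem 2.1]{BRZ}. We need it for one particular solution of the Poisson equation, so we include a proof. The direct part is the martingale decomposition of \cite{GL}, and the converse follows the argument of \cite{BRZ}.

\begin{lemma}\label{lem:crit}
Fix $x_*\in\X_0$ and let $g(x)=\sum_{k\ge0}[P^kf(x)-P^kf(x_*)]$ on $\X_0$. Then $P|g|<\infty$ on $\X_0$ and
\[
\sigma^2_{f,P}=\E\big[g(X_1)-Pg(X_0)\big]^2=s_f(0).
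\]
If this quantity is infinite, then $S_n/\sqrt n$ is not tight.
\end{lemma}

\begin{proof}
By \eqref{eq:sum} and Fubini's theorem, $|g|\le CV$ and $g-Pg=f$ on $\X_0$, and
\[
\Delta:=g(X_1)-Pg(X_0)=\sum_{k\ge0}\zeta_k(f).
\]
Hence $S_n=\sum_{j=1}^n[g(X_j)-Pg(X_{j-1})]+g(X_0)-g(X_n)$. If $\E\Delta^2<\infty$, the CLT for stationary ergodic martingale differences \cite{Bill} gives \eqref{eq:CLT} with variance $\E\Delta^2$.

Conversely, suppose that $S_n/\sqrt n$ is tight. Let $N$ be independent of the chain and geometric on $\{1,2,\dots\}$ with parameter $p\in(0,1)$. The variables $\sqrt p\,S_N$ form a tight family. So there is $t>0$ such that, with $\tau=t\sqrt p$ and $\psi_p(x)=\E_xe^{i\tau S_N}$, we have $|\pi\psi_p|\ge1/2$ for all $p$. The Markov property gives
\[
\psi_p=e^{i\tau f}\big(p+(1-p)P\psi_p\big).
\]
By convexity $|\psi_p|^2\le p+|P\psi_p|^2$, and therefore
\begin{equation}\label{eq:energy}
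\E|\psi_p(X_1)-P\psi_p(X_0)|^2=\pi\big(|\psi_p|^2-|P\psi_p|^2\big)\le p .
\end{equation}
The same recursion gives
\[
f_p:=\frac{\psi_p-P\psi_p}{i\tau}=\frac{1-e^{-i\tau f}}{i\tau}\,\psi_p+\frac{p(1-P\psi_p)}{i\tau},\qquad |f_p|\le|f|+\frac2t .
\]
In particular $\pi|\psi_p-P\psi_p|\to0$ as $p\to0$. For every $k$,
\[
\pi|\psi_p-\pi\psi_p|\le k\,\pi|\psi_p-P\psi_p|+\int|P^k(x,\cdot)-\pi|(\X)\,\pi(dx),
\]
so $\pi|\psi_p-\pi\psi_p|\to0$. Along some sequence $p\to0$ we thus have $\psi_p\to c$ and $f_p\to cf$, $\pi$-almost everywhere, for a constant $c$ with $|c|\ge1/2$. Telescoping, and then dominated convergence using \eqref{eq:sum2}, give
\[
\frac{\psi_p(X_1)-P\psi_p(X_0)}{i\tau}=\sum_{k\ge0}\zeta_k(f_p)\;\longrightarrow\;c\,\Delta\qquad\text{almost surely.}
\]
By \eqref{eq:energy} and Fatou's lemma, $\E\Delta^2\le4/t^2$.
\end{proof}

Next we record the orthogonality of the projections $\zeta_k$, in a form that allows infinite values.

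\begin{lemma}\label{lem:orth}
Let $\phi$ be real, with $|\phi|\le CV$ on $\X_0$. Then, in $[0,\infty]$,
\begin{equation}\label{eq:orth1}
\int\Var_x\big(\phi(X_n)\big)\,\pi(dx)=\sum_{k=0}^{n-1}\E\zeta_k(\phi)^2 .
\end{equation}
If in addition $P^n\phi\to0$ pointwise on $\X_0$, then
\begin{equation}\label{eq:orth2}
\pi(\phi^2)=\sum_{k\ge0}\E\zeta_k(\phi)^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $x\in\X_0$, the sequence $(P^{n-j}\phi(X_j))_{0\le j\le n}$ is a martingale under $\Prob_x$. Its last term is square integrable if and only if all its increments are, and then the increments are orthogonal. Integrating over $x$ and using stationarity gives \eqref{eq:orth1}.

The left side of \eqref{eq:orth1} is at most $\pi(\phi^2)$. It is also the second moment of $\phi(X_n)-P^n\phi(X_0)$. Under the additional assumption this variable converges in law to $\phi(X_0)$, so the lower limit of its second moments is at least $\pi(\phi^2)$. This proves \eqref{eq:orth2}.
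\end{proof}

The last lemma concerns $\mu$ alone.

\begin{lemma}\label{lem:ren}
Let $(a_k)_{k\ge0}$ be real and absolutely summable, and put $\beta_k=\sum_{y\ge0}u(y)a_{k+y}$. Then
\begin{equation}\label{eq:ren}
\sum_{k\ge0}\Prob(K>k)\,\beta_k^2+\sum_{k\ge0}\Var(\beta_{k+K})=\int\Big|\sum_{k\ge0}a_ke^{ik\theta}\Big|^2\nu_\mu(d\theta).
\end{equation}
\end{lemma}

\begin{proof}
The function $R=(1+G_\mu)/(1-G_\mu)$ is analytic in the open unit disc, has positive real part there, and is real at $0$. By the Herglotz theorem, there is a finite measure $\nu$ such that
\begin{equation}\label{eq:herg}
2\sum_{y\ge0}u(y)w^y-1=R(w)=\int\frac{e^{i\theta}+w}{e^{i\theta}-w}\,\nu(d\theta),\qquad|w|<1 .
\end{equation}
Except at the $d$-th roots of unity, $R$ extends continuously to the circle, where its real part is $h_\mu$. So away from the multiples of $2\pi/d$, the measure $\nu$ has density $h_\mu/(2\pi)$. Since $R(re^{2\pi ij/d})=R(r)$, its mass at each such multiple is
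\[
\lim_{r\uparrow1}\frac{1-r}{1+r}R(r)=\frac1m .
\]
Hence $\nu=\nu_\mu$. Comparing coefficients in \eqref{eq:herg}, we find that $\nu_\mu$ has total mass $2u(0)-1$ and that $\int e^{\pm iy\theta}\nu_\mu(d\theta)=u(y)$ for $y\ge1$. The right side of \eqref{eq:ren} is therefore $\sum_k(2a_k\beta_k-a_k^2)$.

The renewal equation $u=\delta_0+\mu*u$ gives $\E\beta_{k+K}=\beta_k-a_k$. If $a$ has finite support, so does $\beta$, and
\[
\sum_{k\ge0}\Var(\beta_{k+K})=\sum_{k\ge0}\Prob(K\le k)\beta_k^2-\sum_{k\ge0}(\beta_k-a_k)^2 .
\]
The left side of \eqref{eq:ren} is then $\sum_k[\beta_k^2-(\beta_k-a_k)^2]$, as required.

For general $a$, the left side of \eqref{eq:ren} is the squared $\ell^2$ norm of the array $\Lambda a$ with entries
\[
\Prob(K>k)^{1/2}\beta_k\quad\text{and}\quad\mu(l)^{1/2}(\beta_{k+l}-\beta_k+a_k),\qquad k,l\ge0 .
\]
Each entry is a continuous linear functional of $a\in\ell^1$. Let $a^{(N)}$ be the truncations of $a$. By the case already proved, $\Lambda a^{(N)}$ is Cauchy in $\ell^2$, and it converges entrywise to $\Lambda a$. So both sides of \eqref{eq:ren} pass to the limit.
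\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
First, $P_\mu$ is ergodic. Indeed, let $\pi(A)>0$ and $x\in\X$. The chain started at $x$ reaches $\X_0$ with positive probability, so $\liminf_kP^k(x,A)>0$ by \eqref{eq:sum}. Since $P_\mu^j(x,A)=\E P^{T_j}(x,A)$ and $T_j\to\infty$, also $\liminf_jP_\mu^j(x,A)>0$.

We may thus apply Lemma~\ref{lem:crit} to $P_\mu$. Choose $x_*$ in the intersection of the sets $\X_0$ belonging to $P$ and to $P_\mu$. In what follows, $V$ and $\X_0$ are those of $P$. For $x\in\X_0$ we have $\sup_yP^yF(x)<\infty$, so \eqref{eq:sum} and Fubini's theorem give
\[
g(x):=\sum_{j\ge0}\big[P_\mu^jf(x)-P_\mu^jf(x_*)\big]=\sum_{y\ge0}u(y)\big[P^yf(x)-P^yf(x_*)\big].
\]
In particular $|g|\le CV$ on $\X_0$. By Lemma~\ref{lem:crit}, $P_\mu|g|<\infty$ almost everywhere and
\[
\sigma^2_{f,P_\mu}=\int\Var_x\big(g(X_K)\big)\,\pi(dx).
\]
Conditioning on $K$, we obtain
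\begin{equation}\label{eq:split}
\sigma^2_{f,P_\mu}=\sum_{n}\mu(n)\int\Var_x\big(g(X_n)\big)\pi(dx)
+\frac12\sum_{n,l}\mu(n)\mu(l)\,\pi\big((P^ng-P^lg)^2\big).
\end{equation}

Since $P^kV<\infty$ on $\X_0$, Fubini's theorem gives
\begin{equation}\label{eq:Pkg}
P^kg(x)=\sum_{y\ge0}u(y)\big[P^{k+y}f(x)-P^yf(x_*)\big],\qquad x\in\X_0 .
\end{equation}
Consequently
\[
\beta_k:=\zeta_k(g)=\sum_{y\ge0}u(y)\,\zeta_{k+y}(f).
\]
By \eqref{eq:orth1}, the first term of \eqref{eq:split} equals $\sum_k\Prob(K>k)\,\E\beta_k^2$.

For the second term, let $\phi=P^ng-P^lg$. Then $|\phi|\le C_{n,l}V$ and $\zeta_k(\phi)=\beta_{k+n}-\beta_{k+l}$. By \eqref{eq:Pkg}, and by \eqref{eq:sum2} with $x'=x$,
\[
|P^k\phi(x)|\le u(0)\,|n-l|\sum_{j\ge k}|P^jf(x)-P^{j+1}f(x)|\;\longrightarrow\;0,\qquad x\in\X_0 .
\]
So \eqref{eq:orth2} applies to $\phi$. By Tonelli's theorem, \eqref{eq:split} becomes
\[
\sigma^2_{f,P_\mu}=\E\bigg[\sum_{k\ge0}\Prob(K>k)\beta_k^2+\sum_{k\ge0}\frac12\sum_{n,l}\mu(n)\mu(l)(\beta_{k+n}-\beta_{k+l})^2\bigg].
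\]
For almost every $(X_0,X_1)$ the sequence $a_k=\zeta_k(f)$ is absolutely summable, and the bracket is the left side of \eqref{eq:ren}. Lemma~\ref{lem:ren} and Tonelli's theorem now give
\[
\sigma^2_{f,P_\mu}=\int s_f\,d\nu_\mu .
\]
For $\mu=\delta_d$ this reads $\sigma^2_{f,P^d}=d^{-1}\sum_{j=0}^{d-1}s_f(2\pi j/d)$, which yields the second form of \eqref{eq:main}. The statement on tightness comes from Lemma~\ref{lem:crit}.

Finally, Parseval's identity and \eqref{eq:orth2} give $\frac1{2\pi}\int s_f\,d\theta=\sum_j\E\zeta_j(f)^2=\pi(f^2)$. If this is finite, we polarize \eqref{eq:orth2} and use $\zeta_j(P^kf)=\zeta_{j+k}(f)$ to get
\[
\frac1{2\pi}\int e^{ik\theta}s_f(\theta)\,d\theta=\sum_{j\ge0}\E\,\zeta_j(f)\zeta_{j+k}(f)=\pi(fP^kf),
\]
which is \eqref{eq:dens}.
\end{proof}

\begin{remark}
To recover \eqref{eq:LR}, let $P$ be reversible and $f\in L^2(\pi)$. Since $P^kf\to0$, the measure $E_{f,P}$ has no atom at $\pm1$. Put
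\[
J(\theta)=\int\frac{1-x^2}{|1-xe^{i\theta}|^2}\,E_{f,P}(dx).
\]
For any polynomial $\sum_kc_kx^k$ we have $\E|\sum_kc_k\zeta_k(f)|^2=\int(1-x^2)|\sum_kc_kx^k|^2E_{f,P}(dx)$. If $J(\theta)<\infty$, dominated convergence shows that the series in \eqref{eq:s} converges in $L^2$ and that $s_f(\theta)=J(\theta)$. Taking real parts in \eqref{eq:herg} at $w=x$ shows that $\int J\,d\nu_\mu$ is the integral in \eqref{eq:LR}. Whenever that integral is finite, $J=s_f$ holds $\nu_\mu$-almost everywhere, and \eqref{eq:main} is \eqref{eq:LR}.
\end{remark}

The formula for lazy chains in \cite[Corollary 1]{LR} extends without change, and it becomes an equivalence.

\begin{corollary}
Let $P$ be ergodic, $f\in L^1(\pi)$ with $\pi f=0$, and $P_\varepsilon=\varepsilon\,\mathrm{Id}+(1-\varepsilon)P$ with $0<\varepsilon<1$. Then, in $[0,\infty]$,
\[
\sigma^2_{f,P_\varepsilon}=\frac1{1-\varepsilon}\,\sigma^2_{f,P}+\frac{\varepsilon}{1-\varepsilon}\,\pi(f^2).
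\]
So the CLT holds for $P_\varepsilon$ if and only if it holds for $P$ and $f\in L^2(\pi)$.
\end{corollary}

\begin{proof}
Here $d=1$, $m=1-\varepsilon$ and $h_\mu\equiv\varepsilon/(1-\varepsilon)$.
\end{proof}

For any $\mu$ with finite mean, the criterion can be stated without spectral notions.

\begin{corollary}\label{cor:mean}
Let $P$ be ergodic and $f\in L^2(\pi)$, and let $\mu$ be aperiodic with $m<\infty$. The CLT holds for $f$ and $P_\mu$ if and only if it holds for $f$ and $P$ and
\[
\sum_{k\ge1}\mu(k)\Var(S_k)<\infty .
\]
In that case $m\,\sigma^2_{f,P_\mu}\ge\sigma^2_{f,P}$.
\end{corollary}

\begin{proof}
For every $\mu$,
\begin{equation}\label{eq:h1}
h_\mu(\theta)+1=\frac{2(1-\re\varphi(\theta))}{|1-\varphi(\theta)|^2}=\frac{\E|1-e^{iK\theta}|^2}{|1-\varphi(\theta)|^2}.
\end{equation}
Under the present assumptions, $|1-\varphi(\theta)|/|1-e^{i\theta}|$ extends to a continuous positive function on the circle, with value $m$ at $0$. Hence, up to constant factors,
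\begin{equation}\label{eq:h2}
h_\mu(\theta)+1\;\asymp\;\sum_{k\ge1}\mu(k)\Big|\sum_{j=0}^{k-1}e^{ij\theta}\Big|^2 .
\end{equation}
By \eqref{eq:dens}, the integral of the right side against $s_f\,d\theta/(2\pi)$ is $\sum_k\mu(k)\Var(S_k)$. Since $s_f$ is integrable, all claims follow from Theorem~\ref{thm:main}.
\end{proof}

The last inequality says that time sampling never improves efficiency per transition of $P$. For deterministic thinning of reversible chains this is a familiar observation \cite{Geyer}. The next corollary is a nonreversible counterpart of the geometrically ergodic case of Theorem~\ref{thm:LR}.

\begin{corollary}
Let $P$ be ergodic and $f\in L^2(\pi)$. Suppose that $s_f\le B$ almost everywhere, as happens for some $B<\infty$ when the autocovariances are absolutely summable. Then the CLT holds for $f$ and $P_\mu$ whenever $\mu(0)<1$, and
\[
\sigma^2_{f,P_\mu}\le B\,\frac{1+\mu(0)}{1-\mu(0)} .
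\]
\end{corollary}

\begin{proof}
The series in \eqref{eq:s} is almost surely continuous in $\theta$, so $s_f$ is lower semicontinuous by Fatou's lemma. The null set $\{s_f>B\}$ is then open, hence empty. The total mass of $\nu_\mu$ is $2u(0)-1=(1+\mu(0))/(1-\mu(0))$.
\end{proof}

\section{Admissible sampling distributions}\label{sec:adm}

We now ask which $\mu$ can be used without further knowledge of the chain. For reversible chains satisfying \eqref{eq:KV}, Theorem~\ref{thm:LR} requires only that $\mu$ charge an odd integer. In general the tail of $\mu$ matters too. For aperiodic $\mu$ the function $h_\mu$ is even and is continuous away from $0$, and we put
\[
h^*_\mu(\theta)=\max_{\theta\le t\le\pi}h_\mu(t),\qquad0<\theta\le\pi .
\]

\begin{theorem}\label{thm:adm}
Let $\mu(0)<1$.
\begin{itemize}
\item[(a)] The CLT for $f$ and $P$ implies the CLT for $f$ and $P_\mu$, for all ergodic $P$ and all $f\in L^2(\pi)$, if and only if $\mu$ is aperiodic and $\E K^2<\infty$.
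\item[(b)] Condition \eqref{eq:KV} implies the CLT for $f$ and $P_\mu$, for all ergodic $P$ and all $f\in L^2(\pi)$, if and only if $\mu$ is aperiodic and
\begin{equation}\label{eq:hstar}
\int_0^\pi h_\mu^*(\theta)\,d\theta<\infty .
\end{equation}
Every aperiodic $\mu$ with finite mean satisfies \eqref{eq:hstar}.
\end{itemize}
When the condition on $\mu$ fails, there is a counterexample with a countable state space and a bounded $f$.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Part (a) follows from Corollary~\ref{cor:mean} and $\Var(S_k)\le k^2\pi(f^2)$.

For (b) we use only that $\Var(S_n)\le Cn$. This makes $S_n/\sqrt n$ tight, so $\sigma^2_{f,P}<\infty$ by Lemma~\ref{lem:crit}. Let $\rho(d\theta)=s_f(\theta)\,d\theta/(2\pi)$. For $|\theta|\le1/n$ we have $|\sum_{j<n}e^{ij\theta}|\ge n/2$, so
\[
\rho([-1/n,1/n])\le4\Var(S_n)/n^2 .
\]
Hence $\rho([-t,t])\le C't$ for all $t\in(0,\pi]$. Since $h_\mu^*$ is nonincreasing,
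\[
\int h_\mu\,d\rho\le\int_0^\infty\rho\{\theta:h_\mu^*(|\theta|)>y\}\,dy\le C'\int_0^\pi h_\mu^*(\theta)\,d\theta<\infty ,
\]
and Theorem~\ref{thm:main} gives the CLT.

If $\mu$ is aperiodic with $m<\infty$, then \eqref{eq:h2} gives $h_\mu^*(\theta)\le C\,\E\min(K^2,\theta^{-2})$. The integral of this bound is at most $2Cm$.

\emph{A family of chains.} For necessity we use long excursions with random signs, along which $f$ cancels. Related constructions appear in \cite{Hagg} and \cite[Section 4]{BRZ}. For $j\ge1$, take numbers $c_j>0$ with $c=\sum_jc_j\le1/4$, angles $\theta_j\in(0,\pi]$, and positive integers $\ell_j$ with $\ell_j\theta_j\in2\pi\mathbb Z$.

The states are $o$ and the triples $(j,k,\pm1)$ with $0\le k<\ell_j$. From $o$, the chain moves to each of $(j,0,\pm1)$ with probability $c_j/(2\ell_j(1-c))$, and otherwise stays at $o$. From $(j,k,\pm1)$ it moves to $(j,k+1,\pm1)$, or to $o$ if $k=\ell_j-1$. This chain is ergodic, with $\pi(o)=1-c$ and $\pi(j,k,\pm1)=c_j/(2\ell_j)$. Let
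\[
f(o)=0,\qquad f(j,k,\pm1)=\pm\cos(k\theta_j).
\]

By symmetry $P^kf(o)=0$ for all $k$. Hence $\zeta_k(f)=0$ unless $X_1=(j,0,\pm1)$ for some $j$, in which case $\zeta_k(f)=\pm\cos(k\theta_j)\mathbf 1\{k<\ell_j\}$. Therefore
\[
s_f=\sum_jc_j\,q_{\theta_j,\ell_j},\qquad q_{\theta,\ell}(t)=\frac1\ell\Big|\sum_{k=0}^{\ell-1}e^{ikt}\cos(k\theta)\Big|^2 .
\]
In particular $s_f(0)=0$, so the CLT holds for $f$ and $P$. Complete excursions contribute nothing to $S_n$, which leaves only the excursions containing $X_0$ and $X_{n-1}$. A sum of consecutive terms $\cos(k\theta)$ is at most $1/\sin(\theta/2)\le\pi/\theta$ in absolute value. Thus
\begin{equation}\label{eq:varex}
\Var(S_n)\le4\sum_jc_j\min(n,\pi/\theta_j)^2 .
\end{equation}

Fix a rational multiple $\theta\in(0,\pi]$ of $2\pi$, and let $\ell\to\infty$ with $\ell\theta\in2\pi\mathbb Z$. The $k$-th Fourier coefficient of $q_{\theta,\ell}(t)\,dt/(2\pi)$ tends to $\frac12\cos(k\theta)$ if $\theta<\pi$, and to $\cos(k\theta)$ if $\theta=\pi$. So these measures converge weakly to a measure with mass at least $1/4$ at $\theta$. If $\varphi(\theta)\ne1$, then $h_\mu$ is continuous near $\theta$, and for large $\ell$ we get $\int q_{\theta,\ell}\,d\nu_\mu\ge h_\mu(\theta)/5$. Consequently, given rational multiples $\theta_j$ of $2\pi$ with $\varphi(\theta_j)\neq1$, we can choose the $\ell_j$ so that
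\begin{equation}\label{eq:lower}
\sigma^2_{f,P_\mu}\ge\frac15\sum_jc_jh_\mu(\theta_j).
\end{equation}

\emph{Necessity.} There are three cases.

1. Suppose that $d\ge2$ and $m<\infty$. Take $\theta_j=2\pi/d$, $c_j=2^{-j-2}$ and $\ell_j=2^jd$. Then $\Var(S_n)$ is bounded by \eqref{eq:varex}, while $s_f(2\pi/d)\ge\sum_jc_j\ell_j/4=\infty$. Since $2\pi/d$ is an atom of $\nu_\mu$, the CLT fails for $P_\mu$. This is a counterexample for both (a) and (b).

2. Suppose that $\E K^2=\infty$. Put $v(\theta)=\E|1-e^{iK\theta}|^2$. By Fatou's lemma, $v(\theta)/\theta^2\to\infty$ as $\theta\to0$. For every $L$, the Cauchy--Schwarz inequality gives
\[
|1-\varphi(\theta)|\le L|\theta|+\big(\Prob(K>L)\,v(\theta)\big)^{1/2}.
\]
By \eqref{eq:h1}, it follows that $h_\mu(\theta)\to\infty$ as $\theta\to0$. Take $c_j=2^{-j-2}$ and rational multiples $\theta_j$ of $2\pi$ with $h_\mu(\theta_j)\ge2^j$. Then \eqref{eq:lower} is infinite, which gives a counterexample for (a).

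If moreover $d\ge2$, then $h_\mu$ has period $2\pi/d$, so we may take $\theta_j\in[\pi/d,2\pi/d)$. In that case $\Var(S_n)$ is bounded, and we have a counterexample for (b) as well.

3. Suppose that $d=1$ and \eqref{eq:hstar} fails. Let $H_j$ be the maximum of $h_\mu$ on $I_j=[2^{-j}\pi,2^{1-j}\pi]$. On $I_j$ we have $h_\mu^*\le H_1+\dots+H_j$, and so $\sum_j2^{-j}H_j=\infty$. Choose $\epsilon_j\in(0,1/4]$ with $\epsilon_j\to0$ and $\sum_j\epsilon_j2^{-j}H_j=\infty$. Take $c_j=\epsilon_j2^{-j}$ and rational multiples $\theta_j\in I_j$ of $2\pi$ with $h_\mu(\theta_j)\ge H_j/2$. Then \eqref{eq:lower} is infinite, while \eqref{eq:varex} gives
\[
\Var(S_n)\le4\sum_j\epsilon_j2^{-j}\min(n,2^j)^2=o(n).
\]
This is a counterexample for (b).
\end{proof}

\begin{remark}
In these counterexamples $\sigma^2_{f,P}=0$, but this is not essential. Adjoin to the state an independent fair sign, redrawn at every step, and add it to $f$. This adds $1$ to $s_f$ and $n$ to $\Var(S_n)$. The CLT for $P$ becomes nondegenerate, and the CLT for $P_\mu$ still fails.
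\end{remark}

\section{Examples}\label{sec:ex}

We close with two aperiodic sampling distributions of infinite mean, one on each side of \eqref{eq:hstar}.

\subsection{Sibuya sampling}

Let $G_\mu(z)=1-(1-z)^\alpha$ with $0<\alpha<1$. Then $d=1$, $m=\infty$ and
\[
h_\mu(\theta)+1=2\re\,(1-e^{i\theta})^{-\alpha}\asymp|\theta|^{-\alpha},
\]
so \eqref{eq:hstar} holds. By Theorem~\ref{thm:main}, for any ergodic $P$ and $f\in L^2(\pi)$, the CLT holds for $P_\mu$ if and only if
\[
\int|\theta|^{-\alpha}s_f(\theta)\,d\theta<\infty .
\]
It does not matter whether the CLT holds for $P$. For instance, if the spectral density is of order $|\theta|^{-\kappa}$ near $0$, with $0<\kappa<1$, the condition is $\alpha+\kappa<1$.

\subsection{Lacunary sampling}

For $j\ge1$ let $k_j=2^{4^j}$ and $\mu(k_j)=k_j^{-1/2}$, and put the remaining mass at $1$. Fix a large $j$ and write
\[
k=k_j,\qquad p=k^{-1/2},\qquad m'=\E[K;K<k].
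\]
Since $k_{j-1}=k^{1/4}$ and $k_{j+1}=k^4$, we have
\[
m'\sim k^{1/8},\qquad \E[K^2;K<k]=O(k^{3/8}),\qquad \Prob(K>k)=O(k^{-2}).
\]
Let $\eta=2\pi m'/(kp+m')\sim2\pi k^{-3/8}$ and $\theta=(2\pi-\eta)/k$, so that $m'\theta=p\eta$. Splitting according to $K<k$, $K=k$ and $K>k$ gives
\[
\varphi(\theta)-1=im'\theta+O(k^{-13/8})-ip\eta+O(p\eta^2)+O(k^{-2})=O(k^{-5/4}).
\]
On the other hand, $1-\re\varphi(\theta)\ge p(1-\cos\eta)\asymp k^{-5/4}$. By \eqref{eq:h1}, $\theta h_\mu(\theta)\to\infty$ along these points. Since $h_\mu^*$ is nonincreasing, \eqref{eq:hstar} fails.

This $\mu$ has $\mu(1)>0$, so Theorem~\ref{thm:LR} gives the CLT for $P_\mu$ for every reversible ergodic chain satisfying \eqref{eq:KV}. By Theorem~\ref{thm:adm}(b), there are a nonreversible ergodic chain and a bounded $f$ which satisfy \eqref{eq:KV} and the CLT, but for which the CLT fails under $P_\mu$.

\end{document}
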